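\documentclass[preprint,sort,compress]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}

\title{A sharp criterion for the supercritical onset of fast oscillations in rate models with delay and multi-stage kinetics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Roxin and Montbri\'o showed that, in a rate model with one time constant and a small delay, fast oscillations bifurcate supercritically if the transfer function satisfies $\Phi'\Phi'''<K_0(\Phi'')^2$, where $K_0=(11\pi-4)/(5\pi)$. We consider a one-population model with any delay and any finite number of first-order stages in series, with arbitrary time constants. We prove that the constant which replaces $K_0$ ranges over exactly the interval $(1,K_0)$. Consequently, away from points where $\Phi''=\Phi'''=0$, the onset is supercritical for all such kinetics if and only if $\Phi'$ is log-concave. For the same transfer functions we give explicit conditions on the connectivity under which traveling waves are stable and standing waves unstable at the onset of waves. They hold for every difference-of-Gaussian connectivity whose widths, relative to the wavelength, lie below an explicit bound depending on the kinetics. All results concern small-amplitude solutions near the primary instability.
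\end{abstract}

\end{frontmatter}

\section{Introduction}

Firing-rate equations \cite{wc} are the simplest setting in which to ask how a neuronal population begins to oscillate. In inhibitory networks the cause is the lag between a change in activity and the resulting change in inhibition \cite{bh}. Several processes contribute to this lag, among them the synaptic latency, the rise and decay of the synaptic current, and integration by the cell \cite{bw}. Roxin, Brunel and Hansel \cite{rbh} showed that a first-order equation with one fixed delay already reproduces many of the states seen in spiking networks.

Roxin and Montbri\'o \cite{rm} derived amplitude equations for this model with a general transfer function $\Phi$ and a general symmetric connectivity. They reached two main conclusions. First, in the limit of small delay, uniform oscillations are supercritical when
\begin{equation}
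Q:=\frac{\Phi'\Phi'''}{(\Phi'')^2}<K_0:=\frac{11\pi-4}{5\pi}=1.945\ldots,
\label{eq:K0}
\end{equation}
which holds for logistic functions and expansive power laws. Second, narrow difference-of-Gaussian connectivities favor traveling over standing waves. The second conclusion rests on small-delay asymptotics and on a numerical evaluation of the coefficients.

More is known about the first question when there is a single stage. A formula for the direction of bifurcation at any delay is given in \cite{gz}. Bal\'azs and R\"ost proved supercriticality for Wright-type equations with negative Schwarzian derivative, that is $Q<3/2$ \cite{br20}, and for Nicholson's equation \cite{br21}. For longer loops, Page and Perez-Carrasco \cite{pp} obtained a criterion for rings of identical units without delay. Enciso \cite{enciso} studied delayed loops with negative Schwarzian derivative and reported supercriticality as a numerical observation. The cubic coefficient of a general feedback loop can be computed by harmonic balance \cite{allwright,mc}, and center manifold theory is available for delayed neural fields \cite{vf,gjkv,janssens}. These general methods provide a formula, whose sign must then be determined case by case. To our knowledge, the following questions have not been answered.
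\begin{itemize}
\item Which transfer functions give supercritical oscillations whatever the delay and the number and size of the time constants?
\item How far can the true threshold lie from $K_0$ when the synaptic stages are retained instead of being replaced by a small delay?
\item Under what conditions can the preference for traveling waves be proved in this generality?
\end{itemize}

We answer the first two questions completely for one population whose stages act in series. The threshold takes every value in $(1,K_0)$ and no other. Thus Eq.~(\ref{eq:K0}) describes the most favorable limit, and the condition that works for all kinetics is $Q\le1$, which is log-concavity of $\Phi'$. For the third question we give explicit sufficient conditions. The amplitude equations are derived by standard methods, and for one stage they are those of \cite{rm}. Our contribution lies in the bounds on their coefficients.

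In Section \ref{sec:model} we introduce the model and study its linear stability. Section \ref{sec:codim1} treats the Hopf and Turing--Hopf bifurcations, and Section \ref{sec:codim2} the stability of uniform oscillations where the two meet. The amplitude equations are derived in \ref{app:amp} and the bounds are proved in \ref{app:bounds}.

\section{The rate model with delay and multi-stage kinetics}
\label{sec:model}

On a ring of length $2\pi$ we consider
\begin{equation}
\prod_{j=1}^n(1+\tau_j\partial_t)\,r(x,t)
=\Phi\Big[\frac1{2\pi}\int_{-\pi}^{\pi}J(x-x')\,r(x',t-D)\,dx'+I\Big].
\label{eq:rate}
\end{equation}
The connectivity $J$ is even, periodic and continuous, with Fourier coefficients $J_k$. By \emph{kinetics} we mean a choice of $n\ge1$, $\tau_1,\dots,\tau_n>0$ and $D\ge0$ such that $D>0$ or $n\ge3$. In the excluded cases there is no oscillatory instability.

The model of \cite{rm} is the case $n=1$. A synapse with latency, rise and decay is described by
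\[
\tau_1\partial_t r=-r+\Phi(J*s+I),\qquad
(1+\tau_2\partial_t)(1+\tau_3\partial_t)s=r(t-D),
\]
and then $s$ obeys Eq.~(\ref{eq:rate}) with $n=3$.

\subsection{Linear stability analysis}

A stationary uniform state satisfies $R=\Phi(u_*)$, where $u_*=J_0R+I$ is the \emph{operating point}. We assume that $\Phi$ is smooth near $u_*$ and that $\Phi'(u_*)>0$. With all derivatives taken at $u_*$, put
\[
g_k=-\Phi'J_k,\qquad p=\Phi''/\Phi',\qquad q=\Phi'''/\Phi'.
\]
The perturbation $e^{ikx+\lambda t}$ solves the linearized equation when
\begin{equation}
P(\lambda)+g_k=0,\qquad P(\lambda)=e^{\lambda D}\prod_{j=1}^n(1+\tau_j\lambda).
\label{eq:char}
\end{equation}
For $\nu\ge0$, the modulus of $P(i\nu)$ and its phase $\Theta(\nu)=\nu D+\sum_j\arctan\nu\tau_j$ are strictly increasing. We define the critical frequency and gain by
\[
\Theta(\omega)=\pi,\qquad \bar g=|P(i\omega)|>1 .
\]
For $|g_k|<1$, Eq.~(\ref{eq:char}) has no root with $\re\lambda\ge0$, and such roots stay bounded when $g_k$ is bounded. An imaginary root requires $\Theta\in\pi\mathbb Z$. Mode $k$ is therefore stable for $-1<g_k<\bar g$. At $g_k=\bar g$ the only roots with $\re\lambda\ge0$ are $\pm i\omega$. Write
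\begin{equation}
L=\frac{P'(i\omega)}{P(i\omega)}=D+\sum_j\frac{\tau_j}{1+i\omega\tau_j},
\qquad \frac1L=\mu(1+i\kappa),
\label{eq:L}
\end{equation}
so that $\mu,\kappa>0$. The root $i\omega$ is simple. For $g_k=\bar g(1+\epsilon)$ it moves to $i\omega+\epsilon/L+O(\epsilon^2)$, so it crosses the axis transversally.

\section{Bifurcations of codimension 1}
\label{sec:codim1}

We take $g_{\pm k}=\bar g(1+\epsilon)$ for one $k\ge0$ and assume $-1<g_l<\bar g$ for every other mode. As in \cite{rm}, the input $I$ is adjusted to keep $u_*$ fixed. The cubic coefficients involve two functions which depend only on the kinetics,
\begin{equation}
U(\xi)=\frac{\xi\bar g}{1+\xi\bar g},\qquad
F(\xi)=\re\frac{(1+i\kappa)\,\xi\bar g}{P(2i\omega)+\xi\bar g}.
\label{eq:UF}
\end{equation}
They describe the response of a mode with gain $\xi\bar g$ at the frequencies $0$ and $2\omega$.

\subsection{Hopf bifurcation}

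For $k=0$ the input is $u_*+He^{i\omega t}+c.c.$ to leading order. To cubic order (\ref{app:amp}),
\begin{equation}
L\dot H=\epsilon H+N|H|^2H,\qquad \re\frac NL=\frac\mu2\,(q-Kp^2),
\label{eq:hopf}
\end{equation}
where
\begin{equation}
K=2U(1)+F(1).
\label{eq:K}
\end{equation}
If $q<Kp^2$ the bifurcation is supercritical: a stable small oscillation exists for small $\epsilon>0$. If $q>Kp^2$ it is subcritical: an unstable one exists for small $\epsilon<0$.

\begin{theorem}\label{thm:main}
For all kinetics,
\begin{equation}
1<K<K_0=\frac{11\pi-4}{5\pi},
\label{eq:main}
\end{equation}
and every value in this interval occurs. Consequently:
\begin{enumerate}
\item[(i)] Let $\Phi''(u_*)\ne0$. The Hopf bifurcation is supercritical for all kinetics if $Q\le1$, and subcritical for all kinetics if $Q\ge K_0$. If $1<Q<K_0$, each behavior occurs for some kinetics.
\item[(ii)] Let $\Phi$ be smooth on an open interval on which $\Phi'>0$ and on which $\Phi''$ and $\Phi'''$ have no common zero. The bifurcation is supercritical for all kinetics and all operating points in the interval if and only if $\log\Phi'$ is concave there.
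\end{enumerate}
\end{theorem}

\begin{proof}
The two bounds and their sharpness are proved in \ref{app:bounds}. Part (i) follows because $Q=q/p^2$. At a point with $p=0$ the direction is given by the sign of $q$, for all kinetics. Hence, whenever $(p,q)\ne(0,0)$, supercriticality for all kinetics is equivalent to $q\le p^2$. Since $(\log\Phi')''=q-p^2$, part (ii) follows.
\end{proof}

We shall refer to the resulting condition as
\begin{equation}
\Phi'\Phi'''\le(\Phi'')^2,\qquad (\Phi'',\Phi''')\ne(0,0).
\tag{LC}\label{eq:LC}
\end{equation}
It holds everywhere for the logistic, error, exponential and softplus functions, and for a threshold-linear function smoothed by a Gaussian. For a power law $\Phi=u^\alpha$ with $u>0$ we have $Q=1-1/(\alpha-1)$. The onset is thus supercritical for all kinetics if $\alpha>1$, and subcritical for all kinetics if $0<\alpha<1$.

The intermediate range matters for ordinary parameter values. For time constants of $10$, $3$ and $1$ ms and $D=0$ one finds $\omega^2=7/15$, $\bar g=286/15$ and $K=1.402\ldots$. The sigmoid $\Phi=\pi/2+\arctan u$ has $Q=3/2-1/(2u^2)$. It satisfies Eq.~(\ref{eq:K0}) and has negative Schwarzian derivative. With these kinetics it nevertheless gives a subcritical bifurcation whenever $|u_*|\ge3$.

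\subsection{Turing--Hopf bifurcation}

For $k\ge1$ the input is $u_*+Ae^{i(\omega t+kx)}+Be^{i(\omega t-kx)}+c.c.$ to leading order. The moduli $\mathcal A=|A|$ and $\mathcal B=|B|$ obey
\[
\dot{\mathcal A}=(\mu\epsilon+a_1\mathcal A^2+a_2\mathcal B^2)\mathcal A,\qquad
\dot{\mathcal B}=(\mu\epsilon+a_1\mathcal B^2+a_2\mathcal A^2)\mathcal B
\]
to cubic order. Let $\xi_0=J_0/J_k$ and $\xi_2=J_{2k}/J_k$, both of which are less than $1$. By \ref{app:amp},
\begin{align}
a_1&=\tfrac\mu2(q-K_1p^2), & K_1&=2U(\xi_0)+F(\xi_2),\label{eq:K1}\\
a_2-a_1&=\tfrac\mu2(q-K_2p^2), & K_2&=2U(\xi_2)+2F(\xi_0)-F(\xi_2).\label{eq:K2}
\end{align}

\subsubsection{Wave solutions and their stability}

We use the Hopf theorem with $O(2)$ symmetry \cite[Ch.~XVII]{gss}. Traveling waves ($\mathcal A\mathcal B=0$) are supercritical for $a_1<0$ and subcritical for $a_1>0$. The same holds for standing waves ($\mathcal A=\mathcal B$) with $a_1+a_2$ in place of $a_1$. When both branches are supercritical, traveling waves are stable and standing waves unstable if $a_2<a_1$, and the reverse holds if $a_2>a_1$. Stability is understood up to translations in space and time.

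\begin{theorem}\label{thm:waves}
Assume \eqref{eq:LC} and one of the following conditions:
\begin{enumerate}
\item[(a)] $\xi_0,\xi_2>1-(K-1)/5$;
\item[(b)] $\xi_0,\xi_2\ge0$, and
\[
\frac2{1+g_0}+\xi_2<1,\qquad \frac2{1+g_{2k}}+\max\{\xi_2,\,3\xi_0-2\xi_2\}<1;
\]
\item[(c)] $n=1$, $g_0\ge5/4$ and $g_{2k}\ge4$.
\end{enumerate}
Then both branches are supercritical and, for small $\epsilon>0$, the traveling waves are stable and the standing waves unstable.
\end{theorem}

\begin{proof}
It suffices to show $K_1,K_2>1$, since \eqref{eq:LC} then gives $a_2<a_1<0$. Lemma \ref{lem:F} below states that, on $[0,1]$,
\[
-2\le F'\le1,\qquad -\xi\le F(\xi)\le\max\{0,F(1)\},
\]
and that $F>-1/10$ there if $n=1$.

(a) Put $\eta=(K-1)/5<1/5$. For $1-\eta<\xi\le1$,
\[
2U(1)-2U(\xi)=\frac{2\bar g(1-\xi)}{(1+\bar g)(1+\xi\bar g)}
\le\frac{2(1-\xi)}{(1+\sqrt\xi)^2}<\eta,
\]
and $-\eta<F(\xi)-F(1)<2\eta$. Hence $K_1>K-2\eta>1$ and $K_2>K-5\eta=1$.

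(b) We have $K_1\ge2-2/(1+g_0)-\xi_2>1$. Moreover,
\[
2F(\xi_0)-F(\xi_2)\ge-\xi_0-\max\{\xi_2-\xi_0,\,2(\xi_0-\xi_2)\},
\]
so the second hypothesis gives $K_2>1$.

(c) Here $K_1>10/9-1/10>1$. Since $K<2$ and $\bar g>g_{2k}\ge4$, we have $F(1)<2/(1+\bar g)<2/5$. Thus $K_2>8/5-1/5-2/5=1$.
\end{proof}

\subsubsection{Difference-of-Gaussian connectivities}

A periodized difference of Gaussians has Fourier coefficients
\begin{equation}
J_l=J_e\,e^{-l^2\sigma_e^2/2}-J_i\,e^{-l^2\sigma_i^2/2}.
\label{eq:dog}
\end{equation}
Let $\sigma=\max\{\sigma_e,\sigma_i\}$. We continue to assume that mode $k\ge1$ is critical and that all other modes are stable. No further condition is placed on $J_e$ and $J_i$.

\begin{corollary}\label{cor:dog}
If \eqref{eq:LC} holds and
\begin{equation}
(k\sigma)^4\le\tfrac2{15}(K-1),
\label{eq:width}
\end{equation}
then the conclusion of Theorem \ref{thm:waves} holds. If instead $\Phi'\Phi'''>(\Phi'')^2$, there are kinetics for which both branches are subcritical whenever $k\sigma$ is small enough.
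\end{corollary}

\begin{proof}
Put $a=e^{-k^2\sigma_e^2/2}$, $b=e^{-k^2\sigma_i^2/2}$ and $E=a^2+ab+b^2$. Eliminating $J_e$ and $J_i$ gives $J_{2k}=(a+b)(a^2+b^2)J_k-abEJ_0$. Therefore
\[
(1-\xi_2)+abE\,(1-\xi_0)=(1-a)(1-b)(1+a+b+E)<\tfrac32(k\sigma)^4 .
\]
Both terms on the left are positive. Under Eq.~(\ref{eq:width}) we have $abE\ge3e^{-2k^2\sigma^2}>1$, so condition (a) holds.

The same identity shows that $\xi_0,\xi_2\to1$, and hence $K_1,K_2\to K$, as $k\sigma\to0$. If $q>p^2$, Theorem \ref{thm:main} provides kinetics with $q>Kp^2$. For these, $a_2>a_1>0$ when $k\sigma$ is small.
\end{proof}

The bound on the width cannot be made independent of the kinetics.

\begin{proposition}
Let $\Phi=\exp$. For any $\sigma_e>\sigma_i>0$ there are kinetics and $J_e,J_i>0$ for which $k=1$ is critical and the bifurcating standing waves are supercritical and stable.
\end{proposition}

\begin{proof}
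First choose $J_e/J_i$ so that $J_0=J_1$. Then $J_e<J_i$, so every $J_l$ is negative. As a function of $l^2$, Eq.~(\ref{eq:dog}) has a single critical point, which lies in $(0,1)$. Thus $0<J_l/J_1<1$ for $l\ge2$.

Take $P=e^{\lambda D}(1+\lambda)^2$ and let $D\to0$. By Eqs.~(\ref{eq:Fexp}) and (\ref{eq:corner}) below, for $0<\xi\le1$,
\[
U(\xi)\to1,\qquad F(\xi)\to-\varphi(\xi),\qquad \varphi(\xi)=\frac{\xi(10-\xi)}{(4-\xi)^2}.
\]
Here $\varphi(1)=1$ and $\varphi(\xi_2)<1$. Hence $K_1>1$, $K_2<1$ and $2K_1+K_2>3$ for small $D$.

These inequalities persist when $J_e$ is increased slightly, which makes $k=1$ the only critical mode after $J$ is rescaled. Since $q=p^2=1$, they give $a_1<0$, $a_2>a_1$ and $a_1+a_2<0$.
\end{proof}

\subsubsection{Two and more dimensions}

Now replace the ring by a flat torus of any dimension, with $J_l$ depending only on the length of the wave vector $l$. Suppose that the modes with $|l|=|k|>0$ are critical and that all others are stable.

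\begin{corollary}
Assume \eqref{eq:LC}, and let $J_l/J_k>1-(K-1)/5$ for all $|l|\le2|k|$. Then the plane traveling waves are supercritical and stable near onset, and the plane standing waves are unstable. The hypothesis on $J$ holds for the connectivity (\ref{eq:dog}) under the bound (\ref{eq:width}), with $|k|$ in place of $k$.
\end{corollary}

\begin{proof}
Let $z_l$ be the amplitude of $e^{i(\omega t+l\cdot x)}$, and linearize about a wave in which only $z_k$ is nonzero. A term $z_k^2\bar z_m$ can appear in the equation for $z_l$ only if $l+m=2k$. On a sphere this forces $l=m=k$, so the perturbations $z_l$ with $l\ne k$ decouple.

By Eqs.~(\ref{eq:self}) and (\ref{eq:cross}), their growth rates are $\frac\mu2(q-K^{(l)}p^2)|z_k|^2$ to leading order, where
\[
K^{(l)}=2U(J_{l-k}/J_k)+2F(J_{l+k}/J_k)-F(\xi_2).
\]
The estimates in case (a) of Theorem \ref{thm:waves} give $K^{(l)}>1$ and $K_1>1$. Every Floquet exponent other than that of the phase therefore has negative real part for small $\epsilon>0$. Standing waves are unstable already among functions of $k\cdot x$, by Theorem \ref{thm:waves}.

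Finally, for Eq.~(\ref{eq:dog}) the ratio $J_l/J_k$ has at most one critical point as a function of $|l|^2$. It is a maximum, because $\xi_0,\xi_2<1$. So $J_l/J_k\ge\min\{\xi_0,\xi_2\}$ for $|l|\le2|k|$, and the proof of Corollary \ref{cor:dog} applies.
\end{proof}

\section{A bifurcation of codimension 2}
\label{sec:codim2}

We return to the ring. Near the point where the Hopf and Turing--Hopf instabilities meet, Roxin and Montbri\'o found that uniform oscillations lose stability along $J_k=J_0$. For general amplitude equations of this type, a phase (Benjamin--Feir) instability can occur before that line is reached. In Eq.~(\ref{eq:rate}) it cannot.

\begin{proposition}
Let $g_0=\bar g(1+\epsilon)$ and $g_{\pm k}=\bar g(1+\zeta\epsilon)$, with $k\ge1$, $\zeta$ fixed and all other modes stable. Assume $q<Kp^2$, as is the case under \eqref{eq:LC}. For small $\epsilon>0$, the uniform oscillation is stable if $\zeta<1$ and unstable if $\zeta>1$.
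\end{proposition}

\begin{proof}
The variational equation for mode $k$ is that for mode $0$ with $g_k$ in place of $g_0$. In the frame rotating with $H$, Eq.~(\ref{eq:hopf}) shows that the amplitude $b$ of $\cos kx$, or of $\sin kx$, obeys
\[
L\dot b=(\zeta-1)\epsilon\,b+N|H|^2(b+\bar b)
\]
to leading order. This real planar system has trace $2\mu(\zeta-2)\epsilon$ and determinant
\[
|L|^{-2}(\zeta-1)\epsilon\,\big[(\zeta-1)\epsilon+2|H|^2\re N\big].
\]
Since $\Theta$ is increasing and strictly concave, $\pi<\Theta(2\omega)<2\pi$. Thus $\im P(2i\omega)<0$, and $\im N\le0$ by Eq.~(\ref{eq:N}). On the oscillation $|H|^2(\re N-\kappa\im N)=-\epsilon$, so $|H|^2\re N\le-\epsilon$.

For $\zeta<1$ the trace is negative and the determinant positive. The determinant is negative for $1<\zeta<3$, and the trace is positive for $\zeta>2$.
\end{proof}

\section{Conclusions}

The conclusion of \cite{rm} that logistic and expansive power-law transfer functions give supercritical oscillations requires neither a small delay nor a single time constant. It follows from log-concavity of $\Phi'$, and no weaker condition suffices for all the kinetics considered here. The threshold itself does depend on the kinetics. It approaches $K_0$ for one slow stage with a short delay, but approaches $1$ for two slow stages with a short delay. The same condition on $\Phi$ makes sufficiently narrow connectivities select traveling waves.

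These results are local, and do not exclude large-amplitude oscillations that coexist with a stable stationary state. They also use the fact that the stages act in series and are of first order. For example, if Eq.~(\ref{eq:K}) is evaluated for $P=e^{\lambda D}(1+\lambda)^m$ with non-integer $m$, it tends to $7/9$ as $D\to0$ and then $m\uparrow2$. Distance-dependent delays, and excitatory and inhibitory populations with different kinetics, are not covered.

\appendix

\section{Amplitude equations}
\label{app:amp}

Eq.~(\ref{eq:rate}) is a first-order delay equation for $n$ continuous fields. The spectrum of its linearization consists of the roots of Eq.~(\ref{eq:char}) and the points $-1/\tau_j$. Since $g_l\to0$, at criticality there are finitely many imaginary eigenvalues, each of finite multiplicity, and the rest of the spectrum lies a positive distance to the left of the axis.

Under these conditions there is a finite-dimensional, locally attracting center manifold of any prescribed finite smoothness. It depends smoothly on parameters and inherits the symmetries of the equation. See \cite[Ch.~IX]{dgvw} and \cite{vf,gjkv}, and \cite[Theorem~41]{janssens} for equations with values in a Banach space. It remains to compute the cubic normal form.

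The deviation $u$ of the input from $u_*$ satisfies, mode by mode,
\[
\big(P(\partial_t)+g_l\big)u_l=-g_l\big[\tfrac p2u^2+\tfrac q6u^3+\cdots\big]_l .
\]
At $\epsilon=0$ choose coordinates $z_l$, indexed by the critical modes, such that $\dot z_l=i\omega z_l+\mathcal C_l+\cdots$, where $\mathcal C_l$ is cubic and resonant. Expand $u=u^{(1)}+u^{(2)}+u^{(3)}+\cdots$ in powers of these coordinates, with $u^{(1)}=\sum_lz_le^{ilx}+c.c.$ Put $T_l(\lambda)=g_l/(P(\lambda)+g_l)$.

\medskip\noindent\textit{Second order.}
A term of $(u^{(1)})^2$ with wave number $l$ and frequency $\nu\in\{0,\pm2\omega\}$ appears in $u^{(2)}$ multiplied by $-\frac p2T_l(i\nu)$. No denominator vanishes, because $g_l>-1$ and $|P(2i\omega)|>\bar g\ge|g_l|$.

\medskip\noindent\textit{Third order.}
We have $P(\partial_t)z_l=-\bar g z_l-\bar gL\,\mathcal C_l+\cdots$, and the resonant part of $u^{(3)}$ drops out. Hence $L\,\mathcal C_l$ is the part of $p\,u^{(1)}u^{(2)}+\frac q6(u^{(1)})^3$ with wave number $l$ and frequency $\omega$.

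For the Hopf bifurcation, the coefficient of $|z_0|^2z_0$ is
\begin{equation}
N=\tfrac q2-p^2\big[T_0(0)+\tfrac12T_0(2i\omega)\big].
\label{eq:N}
\end{equation}
For waves, the coefficients of $|z_k|^2z_k$ and of $|z_k|^2z_l$ with $l\ne k$ are, respectively,
\begin{align}
&\tfrac q2-p^2\big[T_0(0)+\tfrac12T_{2k}(2i\omega)\big],\label{eq:self}\\
&q-p^2\big[T_0(0)+T_{l-k}(0)+T_{l+k}(2i\omega)\big].\label{eq:cross}
\end{align}
On the ring $l=-k$. Multiplying by $1/L=\mu(1+i\kappa)$ and taking real parts gives Eqs.~(\ref{eq:hopf}), (\ref{eq:K1}) and (\ref{eq:K2}).

\section{Bounds on the coefficients}
\label{app:bounds}

\subsection{Phase variables}

Let $x_j=\omega\tau_j=\tan\theta_j$, $s_j=\sin\theta_j$ and $c_j=\cos\theta_j$, so that $\omega D+\sum\theta_j=\pi$. Define
\[
c=\prod c_j=\frac1{\bar g},\qquad S=\sum s_j^2,\qquad
C=\omega\Theta'(\omega)=\pi-\sum(\theta_j-s_jc_j).
\]
Then $\omega L=C-iS$ and $\kappa=S/C$. The second harmonic is described by
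\[
\rho_j=\sqrt{1+3s_j^2},\quad \delta_j=2\theta_j-\arctan2x_j,\quad
\rho=\prod\rho_j,\quad \delta=\sum\delta_j .
\]
Indeed $P(2i\omega)=-\bar g\rho e^{i\gamma}$, where $\gamma=\pi-\delta=\Theta(2\omega)-\Theta(\omega)\in(0,\pi)$. With
\[
y=\cos\gamma,\qquad h=\kappa\sin\gamma,\qquad M_\xi=\xi^2-2\xi\rho y+\rho^2,
\]
Eqs.~(\ref{eq:UF}) and (\ref{eq:K}) become
\begin{equation}
F(\xi)=\frac{\xi(\xi-\rho y-\rho h)}{M_\xi},\qquad K=\frac2{1+c}+F(1).
\label{eq:Fexp}
\end{equation}

We collect some elementary facts. Since $d\delta_j/d\theta_j=6s_j^2/\rho_j^2$, the angle $\delta_j$ increases from $0$ to $\pi/2$ with $\theta_j$, and
\begin{equation}
\frac{d\log\rho_j}{d\delta_j}=\frac1{2x_j},\qquad
-\frac{d\log c_j}{d\delta_j}=\frac{1+4x_j^2}{6x_j}\ge\frac23 .
\label{eq:der}
\end{equation}
In particular,
\begin{equation}
c\le e^{-2\delta/3}.
\label{eq:c}
\end{equation}
From $\rho_je^{i\delta_j}=c_j(1+2s_j^2)+2is_j^3$ and $\rho_j\ge\max\{2s_j,1+s_j^2\}$ we get
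\begin{equation}
\sin\delta_j\le s_j^2\le\rho_j-1,\qquad \cos\delta_j\le c_j\rho_j .
\label{eq:one}
\end{equation}
The function $\prod(1+t_j)-2\sum t_j$ is affine in each $t_j\in[0,1]$, and its values at the vertices are of the form $2^m-2m\ge0$. Taking $t_j=s_j^2$ gives
\begin{equation}
\rho\ge2S,\qquad\text{and clearly}\qquad \rho\ge1+S .
\label{eq:rhoS}
\end{equation}

\begin{lemma}\label{lem:h}
For all kinetics $h\le3/2$. If $\gamma\ge\pi/2$, then also $h\le2S/\pi\le\rho/\pi$.
\end{lemma}

\begin{proof}
Consider the odd entire function $V(\nu)=[P(i\nu)-P(-i\nu)]/(2i)$. Since $|P(\lambda)|>|P(-\lambda)|$ for $\re\lambda>0$, its zeros are real. This is the classical Hermite--Biehler argument \cite{levin}.

On the positive axis $V=|P|\sin\Theta$. The zeros are therefore simple and equal to $0$ and $\pm\omega_m$, where $\Theta(\omega_m)=m\pi$. Here $\omega_1=\omega$, and $\omega_m>2\omega$ for $m\ge2$ because $\Theta(2\omega)<2\pi$.

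As a function of $\nu^2$, the quotient $V/\nu$ has order at most $1/2$. Hadamard's theorem gives $V(\nu)=V'(0)\,\nu\prod_m(1-\nu^2/\omega_m^2)$, a finite product if $D=0$. Hence
\[
\frac{\rho\sin\gamma}{C}=\frac{V(2\omega)}{\omega V'(\omega)}
=3\prod_{m\ge2}\frac{1-4\omega^2/\omega_m^2}{1-\omega^2/\omega_m^2}\le3 .
\]
By Eq.~(\ref{eq:rhoS}), $h\le3S/\rho\le3/2$. For the second claim, concavity of $\Theta$ gives $\gamma\le C$, so $h\le S/\gamma$.
\end{proof}

The next lemma compares an arbitrary chain with a chain of two stages.

\begin{lemma}\label{lem:two}
Let $\gamma<\pi/2$ and $v=1-y$. Then
\[
\rho\ge4-2v+\tfrac{31}4\max\{0,\;c-\tfrac5{18}v\}.
\]
\end{lemma}

\begin{proof}
Regard $\rho$, $c$ and $\delta$ as functions of $(\theta_j)\in[0,\pi/2]^n$, ignoring the constraint on $\sum\theta_j$. Consider the points which have the given value of $\delta$, and at which neither $\rho$ nor $\rho-\frac{31}4c$ exceeds its given value. They form a nonempty compact set. Choose a point of this set which minimizes $\rho$.

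Suppose that it has three positive angles $\theta_1\ge\theta_2\ge\theta_3>0$. Since $\delta<\pi$, we have $\theta_2<\pi/2$. Replace $(\delta_2,\delta_3)$ by $(\delta_2+\eta,\delta_3-\eta)$. For small $\eta>0$ the quantity $\Delta=(x_2-x_3)/(2x_2x_3)$ is positive, and Eq.~(\ref{eq:der}) gives
\[
\frac{d\rho}{d\eta}=-\rho\Delta,\qquad
-\frac{dc}{d\eta}=\frac{4x_2x_3-1}3\,c\Delta\le\frac43\,c_1s_2s_3\Delta .
\]
The ratio $s_j/\rho_j$ increases with $\theta_j$. At $\eta=0$ we therefore have
\[
\frac{c_1s_2s_3}\rho\le\frac{c_1s_1^2}{\rho_1^3}\le\frac1{6\sqrt3},
\]
where the last step is the arithmetic--geometric mean inequality for $\rho_1^2=c_1^2+2s_1^2+2s_1^2$. As $31<18\sqrt3$, both $\rho$ and $\rho-\frac{31}4c$ strictly decrease for small $\eta>0$. This contradicts minimality.

Since $\delta>\pi/2$, the minimizer thus has exactly two positive angles. Denote its values by $\rho^*$ and $c^*$, and put $\psi_j=\pi/2-\delta_j$ for these two angles, so that $\psi_1+\psi_2=\gamma$. By Eq.~(\ref{eq:one}),
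\[
\rho^*\ge(1+\cos\psi_1)(1+\cos\psi_2)\ge4\cos^2(\gamma/2)=4-2v .
\]
The function $\frac23\psi_j-c_j$ of $\theta_j$ has derivative $s_j(1-s_j)(1-3s_j)/\rho_j^2$, so it first increases and then decreases. Its end values are $\pi/3-1$ and $0$. Hence $c_j\le\frac23\psi_j$, and
\[
c^*\le\gamma^2/9\le\pi^2v/36\le\tfrac5{18}v ,
\]
using $1-\cos\gamma\ge4\gamma^2/\pi^2$ on $[0,\pi/2]$. By construction, the original values satisfy $\rho\ge\rho^*+\frac{31}4\max\{0,c-c^*\}$, and the lemma follows.
\end{proof}

\subsection{The lower bound $K>1$}

By Eq.~(\ref{eq:Fexp}), we must show that the following quantity is positive:
\[
W:=\frac{(1+c)M_1}{\rho}(K-1)=(1-c)\rho+\frac2\rho-(3-c)y-(1+c)h .
\]

\noindent\textit{Case $\gamma\ge\pi/2$.}
Here $y\le0$, so $W\ge2\sqrt{2(1-c)}-(1+c)h$. If $c\le2/5$, Lemma \ref{lem:h} gives $W\ge2\sqrt{1.2}-2.1>0$. If $c>2/5$, we use $S\le2\log(1/c)\le2(1-c)/\sqrt c$. The same lemma then gives
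\[
\frac{(1+c)h}{\sqrt{1-c}}\le\frac4\pi\,\frac{1+c}{\sqrt c}\,\sqrt{1-c}<2.2<2\sqrt2,
\]
because the middle expression decreases with $c$. Again $W>0$.

\medskip\noindent\textit{Case $\gamma<\pi/2$.}
By Eq.~(\ref{eq:c}), $c<e^{-\pi/3}<0.351$. Put $m=\rho-4+2v$ and $t=c-\frac5{18}v$. Using $h\le3/2$ and $2/\rho\ge1-\rho/8$, we obtain
\[
W\ge(\tfrac78-c)\rho-\tfrac72+3v-\tfrac c2-cv=-\tfrac92t+cv+(\tfrac78-c)m .
\]
Lemma \ref{lem:two} says that $m\ge\frac{31}4\max\{0,t\}$. If $t\le0$, then $W\ge cv>0$. If $t>0$, then $c\ge t$ gives
\[
W\ge t\,\big(\tfrac{73}{32}+v-\tfrac{31}4c\big).
\]
For $v\ge1/2$ the bracket is positive because $c<0.351$. For $v<1/2$ we have $\delta>2\pi/3$, so $c<e^{-4\pi/9}<1/4$, and the bracket is again positive. \qed

\subsection{The upper bound $K<K_0$}

We first prove two further estimates,
\begin{equation}
\rho<9,\qquad C\le\pi-2\delta+\tfrac\pi2S .
\label{eq:aux}
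\end{equation}
The function $(4^\theta-1)/\theta^2$ is convex for $\theta>0$, by its series expansion. At $\theta=1$ it equals $3$ and has negative derivative. Hence $1+3\theta^2\le4^\theta$ on $[0,1]$. As also $\rho_j\le2$, we get $\rho_j\le2^{\theta_j}$, and so $\rho\le2^\pi<9$.

For the second estimate it suffices that $\frac\pi2s_j^2+\theta_j-s_jc_j-2\delta_j\ge0$. This function of $\theta_j$ vanishes at $0$ and at $\pi/2$. Its derivative is a positive multiple of
\[
\pi-10x_j+4\pi x_j^2-4x_j^3 .
\]
For $x_j\le\pi/3$ this cubic is at least $\pi-10x_j+\frac{8\pi}3x_j^2$, which is positive because $100<32\pi^2/3$. For $x_j\ge\pi/3$ it is concave. It therefore changes sign exactly once, from positive to negative, and Eq.~(\ref{eq:aux}) follows.

Now put $\beta=2-K_0=(4-\pi)/(5\pi)=0.0546\ldots$. We must show that $F(1)+\beta<2c/(1+c)$. From Eq.~(\ref{eq:Fexp}),
\begin{equation}
M_1\,(F(1)+\beta)=G+\rho\Big[\frac2\pi-h-(1+2\beta)y\Big],
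\label{eq:up}
\end{equation}
where
\[
G=1-\frac{2\rho}\pi+\beta(1+\rho^2)=\beta(\rho-2)(\rho-\rho_+),\qquad
\rho_+=\frac{2(\pi+1)}{4-\pi}=9.64\ldots
\]

\noindent\textit{Case $\gamma\le\pi/2$.}
Here $\delta\ge\pi/2$. By Eq.~(\ref{eq:one}), $S\ge2\delta/\pi\ge1$. Thus $2\le\rho<9$ and $G\le0$. By Eq.~(\ref{eq:aux}), $\kappa\ge2/\pi$, so $h\ge\frac2\pi(1-y)$. The right side of Eq.~(\ref{eq:up}) is therefore nonpositive, which suffices because $c>0$.

\medskip\noindent\textit{Case $\gamma>\pi/2$.}
Put $\psi=\pi/2-\delta\in(0,\pi/2)$ and $w=\sin\psi=-y$. By Eq.~(\ref{eq:one}),
\[
S\ge\sum\sin\delta_j\ge\sin\delta=\cos\psi,\qquad
w=\cos\delta\le\prod\cos\delta_j\le c\rho .
\]
Also $\frac4\pi(\psi-\sin\psi)\le\psi^2/3\le1-\cos\psi$. With Eq.~(\ref{eq:aux}) these give
\[
h\ge\frac2\pi\,\frac{\cos^2\psi}{\cos\psi+4\psi/\pi}
\ge\frac2\pi\,\frac{1-w^2}{1+4w/\pi}\ge\frac2\pi\Big(1-\frac{4w}\pi\Big).
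\]
Since $8/\pi^2+1+2\beta<2$, the right side of Eq.~(\ref{eq:up}) is less than $G+2\rho w$. On the other hand,
\[
\frac{2c}{1+c}\,M_1\ge\frac{2w}{\rho+w}\,(1+2\rho w+\rho^2)\ge2\rho w+\frac{2w}\rho .
\]
It remains to check that $G\le2w/\rho$. For $\rho\ge2$ we have $G\le0$. For $\rho<2$ we use $\rho\ge1+S\ge1+\cos\psi\ge2-w$, which gives $G\le2-\rho\le w\le2w/\rho$. \qed

\subsection{Sharpness}

The constant $K$ is continuous on the connected family
\[
P=e^{\lambda D}(1+\lambda)(1+\tau\lambda),\qquad D>0,\quad 0\le\tau\le1,
\]
where $\tau=0$ means $n=1$. For $\tau=0$ and $D\to0$ we have $(c,\rho,y,h)\to(0,2,0,2/\pi)$, so $K\to K_0$. This is the limit computed in \cite{rm}.

For $\tau=1$ put $\theta_1=\theta_2=\pi/2-\phi$. Then $\omega D=2\phi$, and $\phi\to0$ as $D\to0$. We have $S\to2$, $C=2\phi+\sin2\phi$ and $\gamma\sim3\phi$. Thus
\begin{equation}
(c,\rho,y,h)\to(0,4,1,3/2),
\label{eq:corner}
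\end{equation}
and $K\to2+(1-4-6)/9=1$. Every value in $(1,K_0)$ is therefore attained. This completes the proof of Theorem \ref{thm:main}.

\subsection{Estimates for the noncritical modes}

\begin{lemma}\label{lem:F}
For all kinetics and $0\le\xi\le1$,
\[
-2\le F'(\xi)\le1,\qquad -\xi\le F(\xi)\le\max\{0,F(1)\}.
\]
If $n=1$, then also $F(\xi)>-1/10$.
\end{lemma}

\begin{proof}
Differentiating Eq.~(\ref{eq:Fexp}) gives
\[
F'(\xi)=\frac{\rho\,[\,2\xi\rho-(\xi^2+\rho^2)y-h(\rho^2-\xi^2)\,]}{M_\xi^2}.
\]
Since $M_\xi\pm[2\xi\rho-(\xi^2+\rho^2)y]=(1\mp y)(\rho\pm\xi)^2\ge0$, we have
\[
-\frac\rho{M_\xi}-\frac{h\rho^3}{M_\xi^2}\le F'(\xi)\le\frac\rho{M_\xi}.
\]
If $y\le0$, then $M_\xi\ge\rho^2$ and $h\le\rho/\pi$, so $-1-1/\pi\le F'\le1$. If $y>0$, Lemma \ref{lem:two} gives $\rho\ge2+2y$, so $M_\xi\ge(\rho-y)^2\ge(1+\rho/2)^2$. Then $\rho/M_\xi\le1/2$ and $h\rho^3/M_\xi^2\le24\rho^3/(2+\rho)^4\le81/64$. This proves the bounds on $F'$.

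The bound $F\ge-\xi$ follows from $M_\xi+\xi-\rho y-\rho h\ge0$. For $y\le0$ this is immediate from $h\le\rho/\pi$. For $y>0$ the left side is at least
\[
\rho^2-\rho\big[(2\xi+1)y+\tfrac32\big]+\xi^2+\xi,
\]
which increases with $\rho$ for $\rho\ge2+2y$. It is therefore at least
\[
(2+2y)\big[\tfrac12+(1-2\xi)y\big]+\xi^2+\xi .
\]
For $\xi\le1/2$ this is positive. For $\xi>1/2$ it is concave in $y$, with the nonnegative values $1+\xi+\xi^2$ at $y=0$ and $(1-\xi)(6-\xi)$ at $y=1$.

Both $\xi/M_\xi\ge0$ and $\xi-\rho y-\rho h$ increase on $[0,1]$. Hence $F(\xi)\le F(1)$ whenever $F(\xi)>0$.

Finally, if $n=1$ then $y<0$, $\rho<2$ and $h\le\rho/\pi$. Thus
\[
M_\xi\,(10F+1)\ge11\xi^2-10\xi\rho^2/\pi+\rho^2,
\]
and the right side is positive because $100\rho^2/\pi^2<44$.
\end{proof}

\end{document}
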